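# A Short Proof of the Lucidi–Sciandrone Convergence Theorem for Derivative-Free Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be continuously differentiable with a compact initial level set. Lucidi and Sciandrone proved that a monotone derivative-free method drives $\nabla f$ to zero if its directions satisfy their Condition C1 and if vanishing steps along each direction, taken ever closer to the iterates, fail to decrease $f$ to first order. We prove this theorem, under its original hypotheses, from one elementary estimate on difference quotients and without passing to limit points. The same estimate gives a converse for bounded iterates and directions, and it reduces the verification of Condition C1 for rank-ordered directions to two inequalities. Short convergence proofs for the three algorithms of Lucidi and Sciandrone follow. The first needs Condition C1 along its unsuccessful iterations, and the other two need small corrections to their printed instructions.

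**Key words.** derivative-free optimization, direct search, global convergence

**AMS subject classifications.** 90C56, 65K05

## 1. Introduction

We study methods that use only function values to solve

$$\min_{x\in R^n} f(x),$$

where $f$ is continuously differentiable. Lucidi and Sciandrone [8] gave one convergence theorem that covers both pattern search and line search methods for this problem. That theorem, [8, Proposition 4.1], is the main result of their paper, and our aim is to simplify its proof.

The earlier arguments closest to ours are of two kinds:

- *limit point arguments* (see, e.g., [1], [8]), which extract convergent subsequences of iterates and directions and examine directional derivatives at the limit;
- *direct estimates* (see, e.g., [2], [3], [5], [6], and the survey [4]), which bound a measure of stationarity at the current iterate by the stepsizes.

Estimates of the second kind are usually stated for a Lipschitz gradient and for uniformly positive spanning directions. Neither assumption is available in [8], whose Condition C1 only relates two limits taken along the whole sequence.

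We observe that a direct estimate fits Condition C1 exactly. For bounded iterates and directions, the sampling hypothesis of the theorem is equivalent to one of the two limits in that condition, and the conclusion of the theorem is the other. Thus no limit points are needed. This also removes a step of the original proof that requires repair, where Condition C1 is applied to a subsequence.

The estimate itself is classical. Uniform continuity of the gradient was used in the analysis of pattern search by Torczon [9]; see also Kolda, Lewis, and Torczon [5]. Lipschitz versions for line search methods appear in [3, Proposition 3.2] and [6, Lemma 3.3]. The idea of obtaining a descent direction by ranking function values is taken from Lewis and Torczon [7]. Our contribution is the shorter derivation of the results of [8] from this estimate. The original proof of the main theorem is less than a page long, so the largest saving in length comes in the companion result [8, Proposition 3.2], whose proof takes about two pages there.

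Section 2 contains the estimate, and section 3 recalls the requirements on the directions. In section 4 we prove the main theorem, using only section 2 and the definition of Condition C1. Section 5 treats the three algorithms of [8] and states where their hypotheses or instructions have to be amended. The appendix contains the proof of the companion result and two examples.

**Notation.** The norm is Euclidean. For a sequence $\{x_k\}$ we write $g_k=\nabla f(x_k)$. The symbol $o(1)$ denotes a scalar sequence, of either sign, that tends to zero, and $o(t_k)$ means $t_k\,o(1)$. A property holds *along* an infinite index set $K$ if it holds for the subsequences indexed by $K$. Vectors *positively span* $R^n$ if their nonnegative combinations fill $R^n$. Bounded sequences $\{p_k^1\},\dots,\{p_k^n\}$ are *uniformly linearly independent* if every limit point of $\{(p_k^1,\dots,p_k^n)\}$ is a basis of $R^n$.

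## 2. Preliminary remarks

The following assumption is in force throughout.

**Assumption A1.** $f\in C^1(R^n)$.

Under this assumption, a short difference quotient taken near $x_k$ can be replaced by a directional derivative at $x_k$, whether or not the iterates converge.

**Proposition 2.1.** *Let $\{x_k\}$ and $\{d_k\}$ be bounded, let $\|y_k-x_k\|\to0$, and let $0<t_k\to0$. Then*

$$\frac{f(y_k+t_kd_k)-f(y_k)}{t_k}=g_k^Td_k+o(1).\tag{2.1}$$

*Proof.* By the mean-value theorem, the quotient equals $\nabla f(u_k)^Td_k$ for a point $u_k$ with

$$\|u_k-x_k\|\le\|y_k-x_k\|+t_k\|d_k\|\to0.$$

All the points $x_k$ and $u_k$ lie in one closed ball, on which $\nabla f$ is uniformly continuous. Hence $\nabla f(u_k)-g_k\to0$, and (2.1) follows because $\{d_k\}$ is bounded. ∎

## 3. Search directions

Suppose that directions $p_k^1,\dots,p_k^r$ are attached to each point $x_k$, and put

$$\sigma_k=\sum_{i=1}^r\min\{0,g_k^Tp_k^i\}.$$

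The requirement introduced in [8] is the following.

**Condition C1.** Each sequence $\{p_k^i\}$ is bounded, and $g_k\to0$ if and only if $\sigma_k\to0$.

For bounded directions, $g_k\to0$ always implies $\sigma_k\to0$, so only the reverse implication ever needs checking. Two classes of examples are given in [8].

**Class (a).** The directions are bounded, and every limit point of $\{(p_k^1,\dots,p_k^r)\}$ positively spans $R^n$.

**Class (b).** The directions are bounded, the first $n$ are uniformly linearly independent, and for each $k$ one of the others has the form

$$q_k=\sum_{\ell=1}^{2n}\rho_k^\ell\,\frac{v_k^1-v_k^\ell}{\tilde\xi_k^\ell}.\tag{3.1}$$

Here, for some constants $c_1,c_2,\bar\rho>0$:

- there are points $z_k^i$ and steps $\xi_k^i>0$, $i=1,\dots,n$, such that
$$h_k:=\max_i\xi_k^i\to0,\qquad h_k\le c_1\min_i\xi_k^i,\qquad\|z_k^i-x_k\|\le c_2\xi_k^i;$$
- the points $v_k^\ell$ belong to $V_k=\{z_k^i,\ z_k^i+\xi_k^ip_k^i:\ i=1,\dots,n\}$, with $v_k^1$ minimizing and $v_k^{2n}$ maximizing $f$ on $V_k$;
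- $\min_i\xi_k^i\le\tilde\xi_k^\ell\le h_k$;
- the weights $\rho_k^\ell$ are nonnegative and bounded, and $\rho_k^{2n}\ge\bar\rho$.

In [8] the points $v_k^\ell$ are the $2n$ sample points sorted by function value, which is a special case.

**Proposition 3.1** (cf. [8, Proposition 3.2]). *If $\{x_k\}$ is bounded, then directions of class* (a) *or class* (b) *satisfy Condition* C1.

The proof is in the appendix. This result is not used in the next section.

## 4. Global convergence conditions

From now on we also make the second assumption of [8].

**Assumption A2.** The set $\mathcal L_0=\{x:f(x)\le f(x_0)\}$ is compact.

We can now prove the main theorem.

**Proposition 4.1** ([8, Proposition 4.1]). *Under Assumptions* A1 *and* A2, *consider points $x_k$ and directions $p_k^1,\dots,p_k^r$ such that:*

(a) *$f(x_{k+1})\le f(x_k)$ for all $k$;*

(b) *Condition* C1 *holds;*

(c) *for each $i=1,\dots,r$ there are points $y_k^i$ and scalars $\xi_k^i>0$ with $\|y_k^i-x_k\|\to0$, $\xi_k^i\to0$, and*

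$$f(y_k^i+\xi_k^ip_k^i)\ge f(y_k^i)-o(\xi_k^i).\tag{4.1}$$

*Then $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$.*

*Proof.* The iterates are bounded by (a) and Assumption A2, and the directions are bounded by (b). For each $i$, (2.1) and (4.1) give

$$g_k^Tp_k^i=\frac{f(y_k^i+\xi_k^ip_k^i)-f(y_k^i)}{\xi_k^i}+o(1)\ge o(1).$$

Thus $\sigma_k\to0$, and Condition C1 yields $g_k\to0$. ∎

For comparison, the proof in [8] extracts a subsequence on which the iterates and all $r$ directions converge. It then passes to the limit in the mean-value inequalities, invokes Condition C1 at the limit point, and returns to the whole sequence. Condition C1 does not pass to subsequences (see Example 1 in the appendix), so that route needs a further compactness argument to obtain $\sigma_k\to0$ first. In the proof above, compactness enters only through uniform continuity, and Condition C1 is applied exactly as stated.

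The argument can also be reversed, which shows that the hypotheses (b) and (c) are necessary.

**Proposition 4.2.** *Suppose that the iterates and the directions are bounded. Then* (c) *holds if and only if $\sigma_k\to0$. Consequently, $g_k\to0$ if and only if both* (b) *and* (c) *hold. Neither* (a) *nor Assumption* A2 *is needed.*

*Proof.* The preceding proof derives $\sigma_k\to0$ from (c) and boundedness alone. Conversely, let $\sigma_k\to0$, and take $y_k^i=x_k$ and $\xi_k^i=1/(k+1)$. By (2.1), the corresponding difference quotients are at least $\sigma_k+o(1)$, which gives (4.1).

Therefore (b) and (c) imply $g_k\to0$. If instead we assume $g_k\to0$, then also $\sigma_k\to0$, and both (b) and (c) follow. ∎

## 5. Globally convergent algorithms

We now apply Proposition 4.1 to the algorithms of [8]. Fix $\gamma>0$ and $\theta,\delta\in(0,1)$. The algorithms are monotone, and $f$ is bounded below by Assumptions A1 and A2. Hence in each case

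$$0\le\Delta_k:=\frac{f(x_k)-f(x_{k+1})}{\gamma}\to0.$$

To show that the trial steps vanish, [8] partitions the iterations and tracks the most recent success. Alternatives are a Lyapunov function [2] or a count of successful iterations [6]. We use the following standard fact.

**Proposition 5.1.** *If $t_k\ge0$, $t_{k+1}\le\max\{\theta t_k,b_k\}$, and $b_k\to0$, then $t_k\to0$.*

*Proof.* By induction, $t_k\le\max\{t_0,\sup_jb_j\}$. So $L=\limsup t_k$ is finite, and the recursion gives $L\le\theta L$. ∎

**Algorithm 1.** Choose $x_0$ and $\tilde\alpha_0>0$. At iteration $k$, perform one of the following moves.

1. Take any $y_k$ with $f(y_k)\le f(x_k)-\gamma\tilde\alpha_k$, and keep $\tilde\alpha_{k+1}=\tilde\alpha_k$.
2. Take $y_k=x_k+\alpha_kp_k^i$ for some $i$ and some $\alpha_k\ge\tilde\alpha_k$ with $f(y_k)\le f(x_k)-\gamma\alpha_k^2$, and set $\tilde\alpha_{k+1}=\alpha_k$.
3. Provided that $f(x_k+\tilde\alpha_kp_k^i)>f(x_k)-\gamma\tilde\alpha_k^2$ for every $i$, set $y_k=x_k$ and $\tilde\alpha_{k+1}=\theta\tilde\alpha_k$.

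Then choose any $x_{k+1}$ with $f(x_{k+1})\le f(y_k)$.

**Proposition 5.2.** *In Algorithm* 1, *the set $K$ of iterations that use move* 3 *is infinite. If Condition* C1 *holds along $K$, then $g_k\to0$ along $K$, and so $\liminf\|g_k\|=0$.*

*Proof.* Every move satisfies $\tilde\alpha_{k+1}\le\max\{\theta\tilde\alpha_k,\ \Delta_k+\sqrt{\Delta_k}\}$, so $\tilde\alpha_k\to0$ by Proposition 5.1. Only move 3 reduces $\tilde\alpha_k$, hence $K$ is infinite. Now apply Proposition 4.1 along $K$ with $y_k^i=x_k$ and $\xi_k^i=\tilde\alpha_k$. ∎

*Remark.* The statement of [8, Proposition 5.1] assumes Condition C1 for the whole sequence, but its proof uses the condition along a subsequence. When move 1 is optional, rather than an exhaustive search of $R^n$, the whole-sequence assumption is insufficient (Example 1). The distinction does not affect classes (a) and (b), since both are inherited by subsequences.

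The other two algorithms use a line search. Given $y$, $p$, and a step $\tilde\alpha>0$ that satisfies (5.1) below, the line search returns any $\alpha=\delta^{-j}\tilde\alpha$, $j\in\{0,1,\dots\}$, for which

$$f(y+\alpha p)\le f(y)-\gamma\alpha^2,\tag{5.1}$$

$$f\Big(y+\frac\alpha\delta p\Big)\ge\min\Big\{f(y+\alpha p),\ f(y)-\gamma\Big(\frac\alpha\delta\Big)^2\Big\}.\tag{5.2}$$

Such a step exists. Since $f$ is bounded below, there is a largest $j$ for which (5.1) holds, and this $j$ satisfies (5.2).

*Remark.* Formula (5.11) of [8] has $f(x_k)$ where (5.1) has $f(y)$; the proof given there uses $f(y)$. Formula (5.12) of [8] has a maximum where (5.2) has a minimum. Every step accepted with the maximum is accepted here, but with the maximum there may be no acceptable step (Example 2).

**Algorithm 2.** Choose $x_0$ and $\tilde\alpha_0^1,\dots,\tilde\alpha_0^r>0$. At iteration $k$, put $y_k^1=x_k$ and do the following for $i=1,\dots,r$.

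1. Test (5.1) with $(y,p,\alpha)=(y_k^i,p_k^i,\tilde\alpha_k^i)$.
2. If the test succeeds, obtain $\alpha_k^i$ from the line search and set $\tilde\alpha_{k+1}^i=\alpha_k^i$. Otherwise set $\alpha_k^i=0$ and $\tilde\alpha_{k+1}^i=\theta\tilde\alpha_k^i$.
3. Put $y_k^{i+1}=y_k^i+\alpha_k^ip_k^i$.

Then choose any $x_{k+1}$ with $f(x_{k+1})\le f(y_k^{r+1})$.

**Proposition 5.3.** *In Algorithm* 2, *for arbitrary directions,*

$$\alpha_k^i\to0\quad\text{and}\quad\tilde\alpha_k^i\to0,\qquad i=1,\dots,r.\tag{5.3}$$

*If Condition* C1 *holds, then $g_k\to0$.*

*Proof.* We have $(\alpha_k^i)^2\le\Delta_k$ and $\tilde\alpha_{k+1}^i\le\max\{\theta\tilde\alpha_k^i,\alpha_k^i\}$, so Proposition 5.1 gives (5.3).

Under Condition C1 the directions are bounded, and therefore $\|y_k^i-x_k\|\to0$ for $i=1,\dots,r+1$. For each $k$ and each $i\le r$, one of the pairs

$$(y,\xi)=(y_k^i,\ \tilde\alpha_k^i),\qquad(y_k^i,\ \alpha_k^i/\delta),\qquad(y_k^{i+1},\ \alpha_k^i/\delta-\alpha_k^i)$$

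satisfies $\xi>0$ and $f(y+\xi p_k^i)\ge f(y)-\gamma\xi^2$. The first pair does if the test fails, and otherwise one of the last two does by (5.2). This verifies (c), and Proposition 4.1 applies. ∎

The last algorithm builds one of its directions from the values already computed.

**Algorithm 3.** Fix $c>0$ and run Algorithm 2 with $r=n+1$, defining $p_k^{n+1}$ after the first $n$ directions have been explored. Put $\xi_k^i=\max\{\alpha_k^i,\tilde\alpha_k^i\}$ for $i=1,\dots,n$. Let $v_k^{\min}$ and $v_k^{\max}$ minimize and maximize $f$ over the points $y_k^i$ and $y_k^i+\xi_k^ip_k^i$, $i=1,\dots,n$. With any $\xi_k\in[\min_i\xi_k^i,\max_i\xi_k^i]$, set

$$p_k^{n+1}=\begin{cases}(v_k^{\min}-v_k^{\max})/\xi_k&\text{if }\max_i\xi_k^i\le c\min_i\xi_k^i,\\[2pt]-\sum_{i=1}^np_k^i&\text{otherwise.}\end{cases}\tag{5.4}$$

*Remark.* We follow the description in [8], according to which this method is an instance of Algorithm 2 and its extra direction points from the worst sample to the best. The displayed instructions there have the opposite sign, and they start the last search at $y_k^n$ instead of $y_k^{n+1}$.

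**Proposition 5.4.** *If $p_k^1,\dots,p_k^n$ are bounded and uniformly linearly independent, then Algorithm* 3 *gives $g_k\to0$.*

*Proof.* Let $M$ bound the norms of the first $n$ directions. By (5.3), $h_k=\max_i\xi_k^i\to0$. All the sample points lie within $nMh_k$ of $x_k$.

In the first case of (5.4), it follows that $\|y_k^i-x_k\|\le ncM\xi_k^i$ and $\|p_k^{n+1}\|\le2ncM$. These iterations meet the requirements of class (b), with $z_k^i=y_k^i$, $\tilde\xi_k^\ell=\xi_k$, $\rho_k^{2n}=1$, and all other weights zero.

The remaining iterations meet the requirements of class (a), because a basis together with minus its sum positively spans $R^n$.

By Proposition 3.1, Condition C1 holds along each of these two index sets that is infinite. It therefore holds for the whole sequence, and Proposition 5.3 applies. ∎

## 6. Conclusions

For a continuously differentiable function and bounded iterates and directions, the sampling hypothesis of Lucidi and Sciandrone says precisely that $\sigma_k\to0$. Their convergence theorem then follows from the definition of Condition C1. The estimate (2.1) behind this equivalence also handles rank-ordered directions, so the mean-value theorem is used only once in the whole analysis.

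## 7. Appendix

*Proof of Proposition* 3.1. Assume that $\sigma_k\to0$. We must show that the bounded sequence $\{g_k\}$ tends to zero.

*Class* (a). This is the usual positive spanning argument, as in [8]. Let $(\bar g,\bar p^1,\dots,\bar p^r)$ be any limit point of the bounded sequence $\{(g_k,p_k^1,\dots,p_k^r)\}$. Then $\bar g^T\bar p^i\ge0$ for every $i$. Since $-\bar g$ is a nonnegative combination of the $\bar p^i$, we get $-\|\bar g\|^2\ge0$. Hence $\bar g=0$, and so $g_k\to0$.

*Class* (b). We compare the directional derivatives with the scaled spread of the sampled values,

$$D_k=\frac{f(v_k^{2n})-f(v_k^1)}{h_k}\ge0.$$

All the steps $\xi_k^i$ and $\tilde\xi_k^\ell$ lie in $[h_k/c_1,h_k]$, and all points of $V_k$ lie within a fixed multiple of $h_k$ from $x_k$. The vectors $d_k^\ell=(v_k^1-v_k^\ell)/\tilde\xi_k^\ell$ are therefore bounded. Apply (2.1) with $(y_k,t_k,d_k)$ equal to $(v_k^\ell,\tilde\xi_k^\ell,d_k^\ell)$ and to $(z_k^i,\xi_k^i,p_k^i)$. This gives

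$$g_k^Tq_k=\sum_{\ell=1}^{2n}\rho_k^\ell\,\frac{f(v_k^1)-f(v_k^\ell)}{\tilde\xi_k^\ell}+o(1)\le-\bar\rho D_k+o(1),\tag{7.1}$$

$$|g_k^Tp_k^i|=\frac{|f(z_k^i+\xi_k^ip_k^i)-f(z_k^i)|}{\xi_k^i}+o(1)\le c_1D_k+o(1),\qquad i=1,\dots,n.\tag{7.2}$$

In (7.1) every term of the sum is nonpositive, and we kept only the last.

Since $q_k$ is one of the search directions, $g_k^Tq_k\ge\sigma_k$. Thus (7.1) forces $D_k\to0$, and (7.2) gives $g_k^Tp_k^i\to0$ for $i=1,\dots,n$. The directions $\pm p_k^1,\dots,\pm p_k^n$ are of class (a), so the first part yields $g_k\to0$. ∎

**Example 1** (Condition C1 and subsequences). Let $n=r=1$, $f(x)=x^2/2$, and $p_k=(-1)^{k+1}$. Run Algorithm 1 with $x_0=1$, $\tilde\alpha_0=1/4$, $\gamma=1$, and $\theta=1/2$. Never use move 1, and take $\alpha_k=\tilde\alpha_k$ in move 2.

At a point $x>0$, a step $\alpha>0$ along $-1$ is accepted exactly when $\alpha\le2x/3$, and no step along $+1$ is accepted. By induction, even iterations use move 2, odd iterations use move 3, and

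$$x_{2j+1}=x_{2j+2}=\tfrac12+2^{-j-2}.$$

Hence $g_k\to1/2$, while $\sigma_k=-x_k$ for even $k$ and $\sigma_k=0$ for odd $k$. Neither $g_k$ nor $\sigma_k$ tends to zero, so Condition C1 holds for the whole sequence. It fails along the odd indices, and $\liminf|g_k|>0$.

**Example 2** (the line search). Let $f(x)=x^2/2$, $y=1$, $p=-1$, $\gamma=3/2$, and $\delta=1/2$. For $\alpha>0$, (5.1) holds exactly when $\alpha\le1/2$. With a maximum in (5.2) we would also need $(1-2\alpha)^2\ge(1-\alpha)^2$, that is, $\alpha\ge2/3$. No step meets both requirements.

## References

[1] C. Audet and J. E. Dennis, Jr., *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2003), pp. 889–903.

[2] A. Brilli, A. Cristofari, G. Liuzzi, and S. Lucidi, *Complexity results and active-set identification of a derivative-free method for bound-constrained problems*, arXiv:2402.10801, 2024.

[3] A. Brilli, M. Kimiaei, G. Liuzzi, and S. Lucidi, *Worst case complexity bounds for linesearch-type derivative-free algorithms*, arXiv:2302.05274, version of February 2023.

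[4] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[5] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[6] V. Kungurtsev, F. Rinaldi, and D. Zeffiro, *Retraction based direct search methods for derivative free Riemannian optimization*, arXiv:2202.11052, version of February 2022.

[7] R. M. Lewis and V. Torczon, *Rank Ordering and Positive Bases in Pattern Search Algorithms*, Technical report TR 96-71, ICASE, NASA Langley Research Center, Hampton, VA, 1996.

[8] S. Lucidi and M. Sciandrone, *On the global convergence of derivative-free methods for unconstrained optimization*, SIAM J. Optim., 13 (2002), pp. 97–116.

[9] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.
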